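\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\bs}{\beta^*}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\bo}{\widehat{\beta}^{\mathcal{O}}}
\newcommand{\bmin}{\beta^*_{\min}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sign}

\title{\bf Support recovery in generalized linear models:\\
Nearly linear sample size without incoherence}
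\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the support of a $k$-sparse vector in a $p$-dimensional logistic regression can be recovered in polynomial time from $O\big(\log p/(\bmin)^2+k\log^2k\big)$ samples, where $\bmin$ is the smallest nonzero magnitude. The result holds for vectors of bounded Euclidean norm and for every well-conditioned sub-Gaussian design, and it extends to all canonical generalized linear models with bounded variance function. The first term is necessary for any method. The second replaces the condition $n\succsim k^3\log p$ of Loh and Wainwright. Our estimator is also asymptotically normal and efficient for sparsity $k=o(n/\log^2n)$. These guarantees are out of reach for the likelihood: best subset selection can fail when $n=o(k^{3/2})$, even with uncorrelated covariates. The main tool is a randomized stochastic gradient step that leaves a Gaussian distribution centered at the unknown parameter \emph{exactly} invariant, for every design.
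\end{abstract}

\section{Introduction}

Variable selection in the sparse linear model is by now well understood. The Lasso recovers the support only under an incoherence condition on the design~\cite{ZhaYu06,Wai09}. Nonconvex regularizers such as the SCAD~\cite{FanLi01} and the MCP~\cite{Zha10} do not need this condition. Loh and Wainwright~\cite{LohWai17} give conditions under which the regularized least squares program has a single stationary point, equal to the oracle estimator, once $n\succsim k\log p$ and $\bmin\succsim\sqrt{\log p/n}$. For signals of bounded norm, this is the order achieved by best subset selection, which is optimal~\cite{WaiIT09,GaoAra25}.

The picture for generalized linear models (GLMs) is much less complete. The corresponding result of Loh and Wainwright (Corollary~3 in the arXiv version of~\cite{LohWai17}) requires
\[
n\succsim k^3\log p,
\]
together with bounded covariates and an $\ell_\infty$-operator norm bound on the inverse Fisher information. The same cubic scaling appears for $\ell_1$-regularized logistic regression~\cite{RavEtal10}. Other analyses lower the power of $k$ to two, under various assumptions~\cite{JalEtal11,FanEtal14,LiEtal15}. One may also threshold an estimator with the oracle $\ell_2$-rate $\sqrt{k/n}$, such as that of Wang et al.~\cite{WanEtal14}. This needs $n\succsim k/(\bmin)^2$, which is again at least quadratic for signals of bounded norm. The scaling $k\log p$ is known for incoherent Gaussian designs, where the link function may be ignored~\cite{NeyEtal16}.

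The obstacle is present even when the support is known. The maximum likelihood estimator in dimension $k$ may have a bias of order $k/n$ in a single direction, which exceeds its standard deviation when $k\gg\sqrt n$. Classical limit theory stops at this point~\cite{Por88,HeSha00}. First-order bias corrections are classical~\cite{Fir93}, and the jackknife is known to extend the range to about $k=n^{2/3}$~\cite{LinEtal24}. Higher-order corrections have been developed for models that admit a suitable normal approximation~\cite{Kol22}. For Gaussian covariates the bias is a scalar inflation that can be computed~\cite{SurCan19}, but this is false for general designs.

This leaves a basic question. Is variable selection in a GLM polynomially harder than in the linear model? We show that it is not, although it is harder for the likelihood. Our first contribution is a polynomial-time estimator, built from MCP-regularized quadratic programs, that recovers the signed support from
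\begin{equation}\label{EqnRate}
O\left(\frac{\log p}{(\bmin)^2}+k\log^2k\right)
\end{equation}
samples. It needs neither incoherence, nor bounded covariates, nor an $\ell_\infty$-operator norm bound. The rate~\eqref{EqnRate} is optimal whenever its first term dominates, and it is always within a factor $\log k$ of optimal. Our second contribution is an example in which $O(k\log^2k)$ samples suffice for this estimator, while best subset selection and the oracle property of the regularized likelihood both fail for $n=o(k^{3/2})$.

The estimator rests on a result of independent interest. From $n\succsim k\log^2n$ observations of a $k$-dimensional GLM, one pass of a randomized algorithm produces a vector whose law is within $1/n$ in total variation of $N(\bs,\gamma I)$, where $\gamma\asymp(\log n)/n$ is \emph{known}. The error of this vector then acts as Gaussian measurement error of known variance, and its effect on the score can be removed exactly.

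Several ingredients have earlier sources. Lemma~\ref{LemCond} below is the sufficiency identity behind the conditional score of Stefanski and Carroll~\cite{SteCar87}, who used it for errors in the covariates. We apply it to errors in the parameter. The idea of comparing an observed outcome with a simulated one, so that an online estimate has a known invariant law, appears in the Urnings rating system~\cite{BolEtal22}. Barber and Janson~\cite{BarJan22} condition on a randomly perturbed estimator to remove nuisance parameters approximately. Our mixing proof uses the entropic Brascamp--Lieb inequality~\cite{CarCor09} and the decay of R\'enyi divergence under a log-Sobolev inequality~\cite{VemWib19}. Our treatment of stationary points follows Loh and Wainwright~\cite{LohWai15,LohWai17}.

Section~\ref{SecSetup} describes the model, the sampler and the estimator. Section~\ref{SecMain} states the results, and Section~\ref{SecDisc} lists what remains open. Proofs are given in the appendices.

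\paragraph{Notation:} The letters $c$ and $C$ denote positive constants that depend only on the quantities $(\nu,\sigma,c_x)$ in Assumption~\ref{AsGLM}, and may change between lines. The symbols $\precsim$, $\succsim$ and $\asymp$ hide such constants. For an index set $T$, the vector $v_T$ is the restriction of $v$ to $T$, padded with zeros when convenient. Absolute values and positive parts of vectors are taken entrywise, and $\op{\cdot}$ is the spectral norm. For $F\ge0$ and a probability measure $\pi$, we write $\Ent_\pi(F)=\E_\pi[F\log F]-\E_\pi F\log\E_\pi F$. Throughout, $n\ge2$ and $p\ge3$.

\section{Problem formulation}\label{SecSetup}

\subsection{Generalized linear models}

Let $\nu$ be a probability measure on $\R$ that is not a point mass. Define
\[
\psi(\eta)=\log\int e^{\eta y}\,\nu(dy),\qquad P_\eta(dy)=e^{\eta y-\psi(\eta)}\,\nu(dy).
\]
We observe i.i.d.\ pairs $(x_i,y_i)\in\R^p\times\R$, where $y_i$ has law $P_{x_i^T\bs}$ given $x_i$. Let $S$ be the support of $\bs$, let $k=|S|\ge1$, and let $\bmin=\min_{j\in S}|\bs_j|$. The negative log likelihood and the Fisher information are
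\[
\Loss_n(\beta)=\frac1n\sum_{i=1}^n\big(\psi(x_i^T\beta)-y_ix_i^T\beta\big),\qquad Q=\E\big[\psi''(x^T\bs)xx^T\big].
\]

\begin{assumption}\label{AsGLM}
\mbox{}
\begin{itemize}
\item[(i)] The function $\psi$ is finite on $\R$, and $\kappa:=\sup\psi''<\infty$.
\item[(ii)] We have $\E e^{\ip ux}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$, and $\E[xx^T]\succeq c_xI$ for some $c_x>0$.
\item[(iii)] We have $\|\bs\|_2\le1$.
\end{itemize}
\end{assumption}

Condition (i) covers logistic and binomial regression. It implies that $y-\psi'(\eta)$ is sub-Gaussian under $P_\eta$, uniformly in $\eta$, and hence that $\psi'''$ is bounded. Any other constant bound in (iii) reduces to this one by rescaling the covariates. The law of $x$ is unknown. These are the usual conditions for restricted strong convexity of $\Loss_n$~\cite{NegEtal12}.

\subsection{Regularizer and stationary points}

We use the MCP regularizer
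\[
\rho_\lambda(\beta)=\sum_{j=1}^p\int_0^{|\beta_j|}(\lambda-\mu u)_+\,du.
\]
Its subdifferential $\partial\rho_\lambda(\beta)$ consists of the vectors with entries $(\lambda-\mu|\beta_j|)_+z_j$, for $z\in\partial\|\beta\|_1$. For a small constant $\mu\in(0,1]$ and a large constant $C_0$, set
\begin{equation}\label{EqnTuning}
b=C_0\sqrt{\frac{\log p}{n}},\qquad\lambda=\frac{\mu b}{2},\qquad\Omega=\Big\{\beta:\ \|\beta\|_1\le\frac2b,\ \|\beta\|_2\le2\Big\}.
\end{equation}
Given a differentiable loss $\Loss$, we call $\bh\in\Omega$ a \emph{stationary point} of $\Loss+\rho_\lambda$ if some $z\in\partial\rho_\lambda(\bh)$ satisfies
\begin{equation}\label{EqnStat}
\ip{\nabla\Loss(\bh)+z}{\beta-\bh}\ge0\qquad\text{for all }\beta\in\Omega.
\end{equation}

\subsection{Conditional resampling}

For $y,\omega\in\R$ and $v\ge0$, define a probability measure and a residual by
\begin{equation}\label{EqnResample}
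R_{y,\omega,v}(dy')\ \propto\ e^{-v(y-y')^2/2}\,P_\omega(dy'),\qquad r(y,\omega,v)=y-\int y'\,R_{y,\omega,v}(dy').
\end{equation}
At $v=0$ this is the usual residual $y-\psi'(\omega)$. In logistic regression, $R_{y,\omega,v}$ flips the label $y\in\{0,1\}$ with probability $1/(1+e^{(2y-1)\omega+v/2})$.

\begin{lemma}[cf.~\cite{SteCar87}]\label{LemCond}
Let $y\sim P_\eta$ and $\omega\sim N(\eta,v)$ be independent. The conditional law of $y$ given $\omega+vy$ is $R_{y,\omega,v}$, whatever the value of $\eta$. In particular, $\E\,r(y,\omega,v)=0$.
\end{lemma}

\begin{proof}
The case $v=0$ is trivial. Otherwise put $u=\omega+vy$. The joint density of $(u,y)$ with respect to $du\,\nu(dy)$ is proportional to
\[
\exp\Big(-\frac{(u-vy-\eta)^2}{2v}+\eta y\Big)=\exp\Big(-\frac{(u-\eta)^2}{2v}\Big)\exp\Big(uy-\frac{vy^2}{2}\Big).
\]
The conditional law is therefore proportional to $e^{uy'-vy'^2/2}\nu(dy')$. Substituting $u=\omega+vy$ gives~\eqref{EqnResample}.
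\end{proof}

\paragraph{The sampler:} Let $K=K_0\log n$ for a large constant $K_0$, and set
\[
\gamma_t=\frac Kn\Big(1+\frac1n\Big)^t,\qquad\gamma=\gamma_n\in\Big[\frac Kn,\frac{3K}n\Big].
\]
The input consists of $n$ observations and a vector $\beta^{\rm init}$. Let $Z_0,\dots,Z_n$ be independent standard Gaussian vectors, and start from $\theta_0=\beta^{\rm init}+\sqrt{\gamma_0}\,Z_0$. For $t=1,\dots,n$, draw $y_t'$ from $R_{y_t,\omega,v}$ with $\omega=x_t^T\theta_{t-1}$ and $v=\gamma_{t-1}\|x_t\|_2^2$, and update
\begin{equation}\label{EqnSampler}
\theta_t=\theta_{t-1}+\gamma_{t-1}(y_t-y_t')\,x_t+\sqrt{\gamma_t-\gamma_{t-1}}\,Z_t.
\end{equation}
The output is $\theta_n$. The second term in~\eqref{EqnSampler} is a stochastic gradient step in which a resampled response replaces the fitted mean. The third term is needed for mixing, since discrete data could otherwise confine the iterates to a lattice.

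\subsection{The estimator}\label{SecEst}

We split the data into four batches of sizes $n,n,n$ and $N\ge n$. One may take $N=n$, except where efficiency is discussed in Section~\ref{SecEff}.
\begin{enumerate}
\item[(i)] On the first batch, find any stationary point $\beta^0$ of $\Loss_n+\rho_\lambda$. Initialize $T$ at $T_0=\{j:|\beta_j^0|>b/2\}$.
\item[(ii)] On the second batch, compute $\Gh=\frac1n\sum_i\psi''(x_i^T\beta^0)x_ix_i^T$.
\item[(iii)] Repeat the following round $\lceil\log_2p\rceil+1$ times. Run the sampler on the third batch, using only the covariates in $T$ and starting from $\beta^0_T$. Call its output $\bt$. On the fourth batch, compute
\[
\gh=\frac1N\sum_i r\big(y_i,\ x_i^T\bt,\ \gamma\|x_{i,T}\|_2^2\big)\,x_i\in\R^p.
\]
Find any stationary point $\bh$ of the program
\begin{equation}\label{EqnQuad}
\min_{\beta\in\Omega}\Big\{\frac12(\beta-\bt)^T\Gh(\beta-\bt)-\gh^T\beta+\rho_\lambda(\beta)\Big\},
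\end{equation}
and replace $T$ by $\{j:|\bh_j|>b/2\}$.
\end{enumerate}
The estimator is the vector $\bh$ from the last round. All rounds use the same data, and $k$ need not be known. The loss in~\eqref{EqnQuad} has the quadratic form used in~\cite{LohWai17} for linear regression with corrupted covariates.

\section{Main statistical results and consequences}\label{SecMain}

\subsection{Main results}

Our first theorem concerns the sampler alone and involves no sparsity.

\begin{theorem}[Gaussian sampling]\label{ThmSampler}
There are constants $K_0$ and $C$ with the following property. Suppose Assumption~\ref{AsGLM} holds in dimension $m$, the vector $\beta^{\rm init}$ is deterministic, and for some $s\ge m$,
\[
n\ge Cs\log^2n\qquad\text{and}\qquad\|\beta^{\rm init}-\bs\|_2^2\le s\gamma_0.
\]
Then the output of the sampler satisfies
\[
\chi^2\big(\mathrm{Law}(\theta_n)\,\big\|\,N(\bs,\gamma I_m)\big)\le n^{-2}.
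\]
\end{theorem}

\noindent The proof is given in Appendix~\ref{AppSampler}.

\paragraph{Remark:} The limiting law depends neither on the design nor on the link function. Any test or confidence set for a Gaussian mean may thus be applied to $\theta_n$, and its error probabilities change by at most $1/n$. The price is a factor $\log n$ in the variance, which the program~\eqref{EqnQuad} removes.

\begin{theorem}[Support recovery]\label{ThmSupport}
There are constants $\mu$, $C_0$ and $C$ with the following property. Suppose Assumption~\ref{AsGLM} holds, and
\begin{equation}\label{EqnConds}
\bmin\ge C_0\sqrt{\frac{\log p}{n}}\qquad\text{and}\qquad n\ge C(k+\log p)\log^2n.
\end{equation}
Then with probability at least $1-C/p$, the program~\eqref{EqnQuad} in the last round has a unique stationary point $\bh$, and
\[
\sign(\bh)=\sign(\bs),\qquad\|\bh-\bs\|_\infty\le\frac{C_0}{4}\sqrt{\frac{\log p}{n}}.
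\]
If $k\le\log p$, the first condition in~\eqref{EqnConds} alone gives $T_0=S$ with the same probability.
\end{theorem}

\noindent The proof is given in Appendix~\ref{AppSupport}.

\paragraph{Remark:} The two cases $k>\log p$ and $k\le\log p$ together give the sample complexity~\eqref{EqnRate}. To see that its first term is needed, fix $k-1$ coordinates of the support and place a coefficient of size $\bmin$ at one of the other $p-k+1$ positions. The Kullback--Leibler divergence per sample between two such models is at most $\kappa\sigma^2(\bmin)^2$. By Fano's inequality, every method needs $n\succsim\log(p-k+1)/(\bmin)^2$. For $k\le p/2$, the rate~\eqref{EqnRate} is therefore optimal if $(\bmin)^2\precsim\log p/(k\log^2k)$. Since $(\bmin)^2\le1/k$, this always holds when $\log p\succsim\log^2k$. In the remaining cases the gap is at most a factor $\log^2k/\log p\le\log k$.

\paragraph{Computation:} The set $T$ still equals $S$ at the end if inequality~\eqref{EqnStat} only holds with $-1/n$ on its right side (see Appendix~\ref{AppStat}). Composite gradient descent~\cite{Nes13} finds such points in polynomially many iterations. The procedure thus runs in polynomial time whenever the measure~\eqref{EqnResample} can be sampled and its mean computed, as in logistic and binomial regression.

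\subsection{Efficient inference}\label{SecEff}

The oracle property of Fan and Li~\cite{FanLi01} also asks for asymptotic normality, with the inverse Fisher information of the true submodel as covariance.

\begin{corollary}\label{CorNormal}
Consider a sequence of problems satisfying Assumption~\ref{AsGLM} and~\eqref{EqnConds}, with $(\nu,\sigma,c_x)$ fixed, $p\to\infty$, and $N(k+\log p)\log^2n=o(n^2)$. For any deterministic unit vectors $u\in\R^S$,
\[
\frac{\sqrt N\,u^T(\bh_S-\bs_S)}{\sqrt{u^T(Q_{SS})^{-1}u}}\ \xrightarrow{\ d\ }\ N(0,1).
\]
\end{corollary}

The proof is given in Appendix~\ref{AppNormal}. Let $\bar n=3n+N$ be the total sample size, and suppose that $(k+\log p)\log^2\bar n=o(\bar n)$ and $\bmin\gg\sqrt{\log p/\bar n}$. If $n/\bar n$ tends to zero slowly enough, the hypotheses hold and $N/\bar n\to1$. The estimator then attains the Cram\'er--Rao variance for every linear functional.

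\subsection{Failure of the likelihood}

One might suspect that a sharper analysis of the regularized likelihood would give the same conclusions. Our last theorem shows that the oracle estimator itself is the obstacle. Here $n$ is the total sample size, and $\bo$ is the minimizer of $\Loss_n$ over vectors supported on $S$.

\begin{theorem}\label{ThmLower}
Let $k\to\infty$ and $p>k$, with $k\log p=o(n)$ and $n=o(k^2)$. There are logistic models satisfying Assumption~\ref{AsGLM} with fixed constants, and with
\[
\|x\|_\infty\le C,\qquad\E[xx^T]=I,\qquad Q_{S^cS}=0,\qquad\bmin=k^{-1/2},
\]
such that with probability tending to one,
\begin{equation}\label{EqnBias}
\|\nabla\Loss_n(\bo)_{S^c}\|_\infty\ge\frac{ck}{n}.
\end{equation}
If $n=o(k^{3/2})$, then the following also hold with probability tending to one.
\begin{enumerate}
\item[(a)] Fix any $\mu<\infty$. There is no $\lambda\ge0$ and no symmetric penalty $\rho$ with $\rho'(0^+)=\lambda$ and $\rho'(t)\ge\lambda-\mu t$ for $t>0$ such that $\bo$ is a zero-subgradient point of $\Loss_n(\beta)+\sum_j\rho(\beta_j)$.
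\item[(b)] Some set of $k$ variables has strictly larger maximized likelihood than $S$.
\end{enumerate}
\end{theorem}

\noindent The proof is given in Appendix~\ref{AppLower}.

\paragraph{Remark:} Part (a) covers all $\mu$-amenable regularizers in the sense of~\cite{LohWai17}, including the SCAD and MCP. With the usual choice $\lambda\asymp\sqrt{\log p/n}$, inequality~\eqref{EqnBias} rules out stationarity of $\bo$ for all $n=o(k^2/\log p)$. Part (b) shows that best subset selection fails, as does every information criterion whose penalty depends only on the model size. For $p$ polynomial in $k$, Theorem~\ref{ThmSupport} recovers the support of the same models from $O(k\log^2k)$ samples.

\section{Discussion}\label{SecDisc}

We have shown that support recovery without incoherence costs essentially the same in a GLM as in the linear model, provided the likelihood score is replaced by an unbiased one. The nonconvex regularizer removes the bias due to shrinkage, and conditional resampling removes the bias due to the curvature of the link.

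Several questions remain. We do not know whether the term $k\log^2k$ can be dropped from~\eqref{EqnRate}. Theorem~\ref{ThmLower} concerns the oracle estimator and subset selection, and does not exclude other stationary points of a regularized likelihood that happen to have the correct support. Our tuning constants depend on $(\nu,\sigma,c_x)$, and we have not studied their choice numerically. Finally, the method uses a correctly specified canonical link, and our proofs do not cover unbounded variance functions such as that of Poisson regression.

\appendix

\section{Proof of Theorem~\ref{ThmSampler}}\label{AppSampler}

In this appendix, $\pi=N(0,I_m)$, norms and inner products of functions are taken with respect to $\pi$, and $\gamma$ denotes any step size in $[K/n,3K/n]$.

\subsection{Main part of proof}

We first consider the resampling step $\theta'=\theta+\gamma(y-y')x$ on its own. Let $\theta\sim N(\bs,\gamma I)$ be independent of $(x,y)$, and put $u=\theta+\gamma yx$. Given $x$, we have $\omega=x^T\theta\sim N(x^T\bs,v)$ with $v=\gamma\|x\|_2^2$. Knowing $u$ amounts to knowing $\omega+vy$ and the component of $\theta$ orthogonal to $x$, and the latter is independent of $(\omega,y)$. By Lemma~\ref{LemCond}, $y$ and $y'$ are conditionally i.i.d.\ given $(x,u)$. Hence so are $\theta=u-\gamma yx$ and $\theta'=u-\gamma y'x$.

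Let $M_\gamma$ be the Markov operator of this step in the coordinates $z=(\theta-\bs)/\sqrt\gamma$. We have shown that $M_\gamma$ preserves $\pi$ and is self-adjoint, and that
\[
\ip g{M_\gamma g}=\E\big(\E[g(z)\mid x,u]\big)^2\ge0.
\]
Thus $0\preceq M_\gamma\preceq I$, which gives
\begin{equation}\label{EqnDirichlet}
\|M_\gamma g\|_2^2\le\|g\|_2^2-\Dir_\gamma(g),\qquad\text{where}\quad\Dir_\gamma(g)=\tfrac12\E\big(g(z')-g(z)\big)^2.
\end{equation}
The following lemma, proved in Appendix~\ref{AppLSI}, is a defective log-Sobolev inequality for this Dirichlet form.

\begin{lemma}\label{LemLSI}
There are constants $c_*>0$ and $C_*\ge1$, independent of $K\ge1$, such that the following holds if $\gamma(s+K)K\le c_*$. For every smooth $g>0$ with $\|g\|_2=1$ and $\|g\|_4^2\le e^{3s}$,
\[
\gamma\Ent_\pi(g^2)\le C_*\Big\{\Dir_\gamma(g)+\gamma^2s\,\E_\pi\|\nabla g\|_2^2+e^{-K}\Big\}.
\]
\end{lemma}

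We choose $K_0$ in terms of $C_*$ below. We then take the constant in the sample size condition large enough that $\gamma(s+K)K\le c_*$ and $\gamma^2s\le\log(1+1/n)$. This is possible because $K^2s/n$ and $K^3/n$ both become small.

Let $f_t$ be the density of $(\theta_t-\bs)/\sqrt{\gamma_t}$ with respect to $\pi$, and let $f_t^+=M_{\gamma_t}f_t$. Adding the Gaussian term in~\eqref{EqnSampler} and rescaling gives $f_{t+1}=Uf_t^+$. Here $U$ is the Ornstein--Uhlenbeck operator that multiplies Hermite polynomials of degree $j$ by $(1+1/n)^{-j/2}$. The initial law is a shift of $\pi$ by a vector of squared norm at most $s$, so $\|f_0\|_2^2\le e^s$ and $\|f_0\|_4^2\le e^{3s}$. Both $M_\gamma$ and $U$ contract every $L^q(\pi)$-norm.

Fix $t\ge1$ and put $g=f_t/\|f_t\|_2$. Since $\|f_t\|_2\ge1$, Lemma~\ref{LemLSI} applies to $g$. Let $A_t=\log\|f_t^+\|_2^2$, and let $g_j$ be the component of $g$ of Hermite degree $j$. Since $\sum_jj\|g_j\|_2^2=\E_\pi\|\nabla g\|_2^2$, Jensen's inequality gives
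\[
A_{t-1}-\log\|f_t\|_2^2=\log\sum_j\Big(1+\frac1n\Big)^j\|g_j\|_2^2\ \ge\ \log\Big(1+\frac1n\Big)\,\E_\pi\|\nabla g\|_2^2.
\]
By~\eqref{EqnDirichlet}, we also have $\log\|f_t\|_2^2-A_t\ge\Dir_{\gamma_t}(g)$. Jensen's inequality under the measure $g^2\pi$ gives
\[
\Ent_\pi(g^2)\ge-2\log\E_\pi g=\log\|f_t\|_2^2\ge A_t.
\]
Combining these three bounds with Lemma~\ref{LemLSI} yields
\[
A_{t-1}-A_t\ge\frac{K}{C_*n}A_t-e^{-K}.
\]
Since $A_0\le s\le n$, iteration gives $A_{n-1}\le ne^{-K/(4C_*)}+ne^{-K}$. For $K_0$ large, this is at most $\log(1+n^{-2})$. The $\chi^2$-divergence in the theorem equals $\|f_n\|_2^2-1\le e^{A_{n-1}}-1$, which completes the proof.

\subsection{Proof of Lemma~\ref{LemLSI}}\label{AppLSI}

We reduce the claim to the following one-dimensional inequality, proved in Appendix~\ref{AppLine}. Let $\varphi$ denote the standard normal density and the corresponding measure.

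\begin{lemma}\label{LemLine}
For $0<a\le1/2$ and smooth $g\in L^2(\varphi)$,
\[
\Ent_\varphi(g^2)\le C\bigg\{\frac1{a^2}\int_{|t|\le2/a}\big(g(t+a)-g(t)\big)^2\varphi+a^2\!\int g'^2\varphi+\int_{|t|\ge1/a}t^2g^2\varphi+e^{-1/(2a^2)}\!\int g^2\varphi\bigg\}.
\]
\end{lemma}

\paragraph{Reduction to lines:} Let $\mathcal G=\{|x^T\bs|\le B,\ 0<\|x\|_2^2\le B^2s\}$. By Markov's inequality, one of the two upper bounds fails with probability at most $2\sigma^2/B^2$. For a large constant $B$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{EqnTrunc}
\E[xx^T1_{\mathcal G}]\succeq\frac{c_x}2I.
\end{equation}
Put $\bar x=x/\|x\|_2$ and $v=\gamma\|x\|_2^2$. For $F=g^2$, let $F_x$ be the Gaussian average of $F$ along lines parallel to $x$. The difference $\Ent_\pi(F)-\Ent_\pi(F_x)$ is the average, over these lines, of the one-dimensional entropy of $F$. We claim that
\begin{equation}\label{EqnBL}
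\frac{c_x\gamma}{2}\Ent_\pi(F)\le\E_x\Big[v1_{\mathcal G}\big(\Ent_\pi(F)-\Ent_\pi(F_x)\big)\Big].
\end{equation}
This is a Brascamp--Lieb inequality~\cite{CarCor09}, and we recall its proof. Let $I(F)=\E_\pi[\|\nabla F\|_2^2/F]$. The Cauchy--Schwarz inequality on each line gives $I(F)-I(F_x)\ge\E_\pi[\ip{\bar x}{\nabla F}^2/F]$. By~\eqref{EqnTrunc}, inequality~\eqref{EqnBL} therefore holds with $I$ in place of $\Ent_\pi$. Entropy is the integral of $I$ along the Ornstein--Uhlenbeck semigroup, which commutes with $F\mapsto F_x$. Integrating proves~\eqref{EqnBL}.

\paragraph{Comparison with the Dirichlet form:} Choose compact intervals $I_-$ and $I_+$ of positive $\nu$-measure, such that $y-y'\in[a_1,a_2]\subset(0,\infty)$ for $(y,y')\in I_+\times I_-$. On $\mathcal G$ we have $v\le B^2\gamma s$. For small $c_*$, it follows that $v\le1$ and that the step length $a=\sqrt v\,(y-y')$ is at most $1/2$.

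Write $t=\ip{\bar x}{z}$, so that $\omega=x^T\bs+\sqrt v\,t$. If $|t|\le2/a$, then $|\omega|\le B+2/a_1$. The normalizing constant in~\eqref{EqnResample} is at most one. Hence at such points the density of $(y,y')$ given $(x,z)$, with respect to $\nu\otimes\nu$, is at least a constant. It follows that
\[
\Dir_\gamma(g)\ge c\,\E_x\bigg[1_{\mathcal G}\int_{I_+\times I_-}\E_\pi\Big[\big(g(z+a\bar x)-g(z)\big)^21_{\{|t|\le2/a\}}\Big]\,\nu(dy)\nu(dy')\bigg].
\]
Now apply Lemma~\ref{LemLine} on each line in~\eqref{EqnBL}, and average over $(y,y')\in I_+\times I_-$. Note that $a^2\asymp v$ and that $\E_x[v^21_{\mathcal G}\ip{\bar x}{\nabla g}^2]\le C\gamma^2s\|\nabla g\|_2^2$. With $W=\sqrt\gamma\,x^Tz$, we obtain
\[
\gamma\Ent_\pi(g^2)\le C\Big\{\Dir_\gamma(g)+\gamma^2s\,\E_\pi\|\nabla g\|_2^2+\E_\pi\Big[g^2\,\E_x\big[W^21_{\{|W|\ge1/a_2\}}\big]\Big]+e^{-c/(\gamma s)}\Big\}.
\]

\paragraph{The defect:} The last term is at most $e^{-K}$ for small $c_*$. Since $x$ is sub-Gaussian,
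\[
\E_x\big[W^21_{\{|W|\ge1/a_2\}}\big]\le C\gamma\|z\|_2^2\exp\Big(-\frac{c}{\gamma\|z\|_2^2}\Big).
\]
For $\|z\|_2^2\le64(s+K)$ and small $c_*$, this is at most $Ce^{-K}$. Since $\E_\pi e^{\|z\|_2^2/4}=2^{m/2}$, the remaining values of $z$ contribute at most
\[
C\|g\|_4^2\Big(\E_\pi\big[\|z\|_2^41_{\{\|z\|_2^2>64(s+K)\}}\big]\Big)^{1/2}\le Ce^{3s}\,e^{-4(s+K)}\,2^{m/4}\le Ce^{-K}.
\]
This proves the lemma.

\subsection{Proof of Lemma~\ref{LemLine}}\label{AppLine}

By homogeneity, assume $\int g^2\varphi=1$. We may also assume that $J=\int g'^2\varphi$ is finite. We use the formula
\begin{equation}\label{EqnVar}
\Ent(F)=\inf_{c>0}\E\big[F\log(F/c)-F+c\big].
\end{equation}
Its integrand is nonnegative, so domination of measures implies domination of entropies, with the same constant.

Let $L=\lceil a^{-2}\rceil$. The window $\mathcal W=[-La,La)$ contains $(-1/a,1/a)$ and lies in $[-2/a,2/a]$. Divide it into the cells $[ia,(i+1)a)$, for $-L\le i<L$. On each cell, $\varphi$ varies by a factor of at most $e^2$. Let $w$ be the probability vector with $w_i\propto\varphi(ia)$.

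Given numbers $(G_i)$, let $\bar G$ be the continuous function that equals $G_i$ on the left half of cell $i$, is linear between these half cells, and is constant beyond the extreme ones. Formula~\eqref{EqnVar} and the Gaussian log-Sobolev inequality give
\[
\Ent_w(G^2)\le C\Ent_\varphi(\bar G^2)\le C\int\bar G'^2\varphi\le\frac C{a^2}\sum_{i=-L}^{L-2}w_i(G_{i+1}-G_i)^2.
\]
Writing a point of $\mathcal W$ as a cell index and an offset, let $\widetilde\varphi$ be the product of $w$ and the uniform law on $[0,a)$. The latter has log-Sobolev constant $Ca^2$, and $\widetilde\varphi\asymp\varphi$ on $\mathcal W$. Tensorization of entropy gives
\[
\Ent_{\widetilde\varphi}(g^2)\le\frac C{a^2}\int_{\mathcal W}\big(g(t+a)-g(t)\big)^2\varphi+Ca^2J.
\]
The conditional mean of $g^2$ on $\mathcal W$ is at most $1/\varphi(\mathcal W)$. Using~\eqref{EqnVar} again,
\[
\int_{\mathcal W}g^2\log g^2\,\varphi\le C\Ent_{\widetilde\varphi}(g^2)+\log\frac1{\varphi(\mathcal W)}\le C\Ent_{\widetilde\varphi}(g^2)+Ce^{-1/(2a^2)}.
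\]

It remains to bound the integral outside $\mathcal W$. The function $H=g\sqrt\varphi$ satisfies $\int H^2dt=1$. Integration by parts gives $\int H'^2dt=J+\frac12-\frac14\int t^2g^2\varphi$, so $\sup H^2\le\sqrt{J+1}$. Moreover, $\log(J+1)\le a^2(J+1)+a^{-2}$. For $|t|\ge1/a$, it follows that
\[
\log g^2(t)\le\frac{t^2}2+1+\frac12\log(J+1)\le3t^2+a^2J.
\]
Integrating against $g^2\varphi$ over the complement of $\mathcal W$ completes the proof.

\section{Proof of Theorem~\ref{ThmSupport}}\label{AppSupport}

Put $s=k+\log p$, and let $(\alpha,\tau)$ be the constants in~\eqref{EqnRSC} below. We first fix $\mu=\min\{1,\alpha/4\}$, then a small constant $\epsilon\le\mu/4$, then a large $C_0$, and finally the constant in the sample size condition. Constants written $C$ do not depend on $\epsilon$ or $C_0$, while constants written $C'$ may. Since $\bmin\ge b$ and $\|\bs\|_2\le1$, we have
\[
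kb^2\le1,\qquad n\ge C_0^2k\log p,\qquad\bs\in\Omega.
\]

\subsection{Main part of proof}

We measure the error of a set $T$ by
\[
d(T)^2=\|\bs_{S\setminus T}\|_2^2+b^2|T\setminus S|\ \ge\ b^2|T\triangle S|.
\]
Checking each coordinate of $T\triangle S$ shows that
\begin{equation}\label{EqnThresh}
T=\{j:|\beta_j|>b/2\}\quad\Longrightarrow\quad d(T)\le4\big\|(|\beta-\bs|-b/4)_+\big\|_2.
\end{equation}
We will show that each round contracts $d(T)$, simultaneously for all sets $T$ near $S$. The following deterministic lemma is proved in Appendix~\ref{AppStat}.

\begin{lemma}\label{LemStat}
Let $\beta^\circ\in\Omega$ be supported on $S$. Suppose that whenever $\beta^\circ+\Delta\in\Omega$,
\[
\ip{\nabla\Loss(\beta^\circ+\Delta)-\nabla\Loss(\beta^\circ)}{\Delta}\ge\alpha\|\Delta\|_2^2-\tau\frac{\log p}n\|\Delta\|_1^2.
\]
If $C_0$ is large, every stationary point $\bh$ of $\Loss+\rho_\lambda$ satisfies
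\[
\frac\alpha2\|\bh-\beta^\circ\|_2\le\|\nabla\Loss(\beta^\circ)_S\|_2+\big\|(|\nabla\Loss(\beta^\circ)_{S^c}|-\lambda/2)_+\big\|_2+\big\|(\lambda-\mu|\beta_S^\circ|)_+\big\|_2,
\]
where the last norm is taken over $S$.
\end{lemma}

\paragraph{The first two batches:} The gradient $\nabla\Loss_n(\bs)$ is an average of centered vectors with sub-exponential marginals. Bernstein's inequality, with a net of the unit sphere in $\R^S$, shows that with probability at least $1-C/p$,
\[
\|\nabla\Loss_n(\bs)\|_\infty\le C\sqrt{\frac{\log p}n}\le\frac\lambda2\qquad\text{and}\qquad\|\nabla\Loss_n(\bs)_S\|_2\le C\sqrt{\frac sn}.
\]
By~\eqref{EqnRSC}, we may apply Lemma~\ref{LemStat} with $\beta^\circ=\bs$. Together with~\eqref{EqnThresh}, this gives
\begin{equation}\label{EqnPilot}
d(T_0)\le4\|\beta^0-\bs\|_2\le C_1\sqrt{s/n},
\end{equation}
where $C_1$ does not depend on $C_0$. Take $C_0\ge2C_1$. If $k\le\log p$, then $d(T_0)<b$ and so $T_0=S$. This proves the last claim of the theorem.

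Now condition on $\beta^0$. By Appendix~\ref{AppAux}, with probability at least $1-C/p$, any quadratic loss with Hessian $\Gh$ satisfies the hypothesis of Lemma~\ref{LemStat}. With the same probability,
\begin{equation}\label{EqnHess}
\op{(\Gh-Q)_{UU}}\le C\sqrt{s/n}\qquad\text{for all }U\supseteq S\text{ with }|U\setminus S|\le\frac{4s}{\log p}.
\end{equation}
Indeed, $\op{\E\Gh-Q}\le C\|\beta^0-\bs\|_2$ because $\psi'''$ is bounded. The fluctuation is controlled by Bernstein's inequality, with a union bound over $e^{Cs}$ sets $U$ and nets of size $e^{Cs}$. The truncation argument in~\eqref{EqnTrunc} shows that $cI\preceq Q\preceq CI$, so these matrices $\Gh_{UU}$ are well conditioned. From now on, we condition on the first two batches and assume that all these events hold.

\paragraph{One round:} Let $\mathcal T=\{T:d(T)\le C_1\sqrt{s/n}\}$. For $T\in\mathcal T$, set $\ell=\lfloor d(T)^2/b^2\rfloor+1$. Then
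\begin{equation}\label{EqnEll}
|T\triangle S|+1\le\ell,\qquad d(T)\le b\sqrt\ell,\qquad\ell\log p\le2s,\qquad|T|\le3s.
\end{equation}
For a round started from $T$, define
\[
\xi=\gh+\Gh(\bt-\bs),\qquad\zeta_S=(\Gh_{SS})^{-1}\xi_S,\qquad\zeta_{S^c}=\xi_{S^c}-\Gh_{S^cS}\,\zeta_S.
\]
The loss in~\eqref{EqnQuad} has gradient $\Gh(\beta-\bs)-\xi$. At the point $\beta^\circ=\bs+\zeta_S$, this gradient vanishes on $S$ and equals $-\zeta_{S^c}$ on $S^c$. Thus $\zeta$ collects the primal and dual errors of the primal-dual witness construction. The next lemma is proved in Appendix~\ref{AppZeta}.

\begin{lemma}\label{LemZeta}
For each fixed $T\in\mathcal T$, with probability at least $1-5p^{-4\ell}$,
\begin{equation}\label{EqnZeta}
\max_{|J|\le\ell}\|\zeta_J\|_2\le\epsilon b\sqrt\ell.
\end{equation}
\end{lemma}

We may imagine that each round runs the sampler for every $T\in\mathcal T$ and uses only the output it needs. There are at most $p^j$ sets with $|T\triangle S|=j$, and each has $\ell\ge j+1$. Hence~\eqref{EqnZeta} holds for all $T\in\mathcal T$ and all rounds, except with probability at most
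\[
\big(\lceil\log_2p\rceil+1\big)\sum_{j\ge0}5p^jp^{-4(j+1)}\le\frac Cp.
\]

Assume this event. Covering $S$ by sets of size $\ell$ gives $\|\zeta_S\|_2^2\le\epsilon^2b^2(k+\ell)\le3\epsilon^2\le1$, so $\beta^\circ\in\Omega$. Put $\Xi=\|(|\zeta|-\lambda/2)_+\|_2$. Since $\epsilon b\le\lambda/2$, fewer than $\ell$ entries of $|\zeta|$ exceed $\lambda/2$. If $T=S$, then $\ell=1$ and $\Xi=0$. Otherwise $d(T)\ge b$ and $\Xi\le\epsilon b\sqrt\ell\le\sqrt2\,\epsilon\,d(T)$.

For $j\in S$, we have $(\lambda-\mu|\beta_j^\circ|)_+\le\mu(|\zeta_j|-b/2)_+$. Since $\lambda/2\le b/4$ and $\mu\le1$, Lemma~\ref{LemStat} gives $\|\bh-\beta^\circ\|_2\le4\Xi/\alpha$. By~\eqref{EqnThresh}, the next set $T'$ satisfies
\begin{equation}\label{EqnContract}
d(T')\le4\|\bh-\beta^\circ\|_2+4\Xi\le\Big(\frac{16}\alpha+4\Big)\sqrt2\,\epsilon\,d(T)\le\frac{d(T)}4,
\end{equation}
provided $\epsilon$ is small.

\paragraph{Conclusion:} By~\eqref{EqnPilot}, we have $T_0\in\mathcal T$ and $d(T_0)\le b\sqrt p$. By~\eqref{EqnContract}, all later sets stay in $\mathcal T$. After $\lceil\log_2p\rceil$ rounds we have $d(T)<b$, so $T=S$. In the last round $\Xi=0$, and every stationary point equals $\beta^\circ$. At least one exists, since $\Omega$ is compact. Finally, $\|\beta^\circ-\bs\|_\infty\le\epsilon b\le b/4$, which also gives the correct signs.

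\subsection{Proof of Lemma~\ref{LemStat}}\label{AppStat}

Let $\Delta=\bh-\beta^\circ$, and let $z$ be as in~\eqref{EqnStat}. For $j\notin S$, we have $z_j\Delta_j\ge\lambda|\Delta_j|-\mu\Delta_j^2$. For $j\in S$, we have $|z_j|\le(\lambda-\mu|\beta_j^\circ|)_++\mu|\Delta_j|$. Let $A$ be the right side of the claimed bound. Taking $\beta=\beta^\circ$ in~\eqref{EqnStat} gives
\[
\alpha\|\Delta\|_2^2-\tau\frac{\log p}n\|\Delta\|_1^2\le-\ip{\nabla\Loss(\beta^\circ)+z}{\Delta}\le A\|\Delta\|_2+\mu\|\Delta\|_2^2-\frac\lambda2\|\Delta_{S^c}\|_1.
\]
Since $\|\Delta_{S^c}\|_1\le2/b$, we have $\|\Delta\|_1^2\le2k\|\Delta\|_2^2+(4/b)\|\Delta_{S^c}\|_1$. For large $C_0$, it follows that
\[
\tau\frac{\log p}n\|\Delta\|_1^2\le\frac{2\tau}{C_0^2}\|\Delta\|_2^2+\frac{4\tau b}{C_0^2}\|\Delta_{S^c}\|_1\le\frac\alpha4\|\Delta\|_2^2+\frac\lambda2\|\Delta_{S^c}\|_1.
\]
As $\mu\le\alpha/4$, we obtain $\frac\alpha2\|\Delta\|_2^2\le A\|\Delta\|_2$, which is the claim.

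If~\eqref{EqnStat} holds only up to $1/n$, the same argument adds $\sqrt{2/(\alpha n)}$ to the bound on $\|\Delta\|_2$. Then~\eqref{EqnPilot} still holds with a larger $C_1$, and~\eqref{EqnContract} becomes $d(T')\le d(T)/4+b/4$ for large $C_0$. This halves $d(T)$ when $T\ne S$, and gives $T'=S$ when $T=S$. The final set is therefore still $S$.

\subsection{Proof of Lemma~\ref{LemZeta}}\label{AppZeta}

The unit vectors with at most $\ell$ nonzero entries have a $1/2$-net, taken support by support, of size at most $(5p)^\ell\le p^{3\ell}$. It therefore suffices to show, for each such vector $u$, that
\begin{equation}\label{EqnGoal}
\Prob\big(|\ip u\zeta|>\epsilon b\sqrt\ell/2\big)\le5p^{-7\ell}.
\end{equation}
We have $\ip u\zeta=\ip w\xi$, where $w_{S^c}=u_{S^c}$ and $w_S=(\Gh_{SS})^{-1}(u_S-\Gh_{SS^c}u_{S^c})$. Let $U$ be the union of $S$, $T$ and the support of $u$. By~\eqref{EqnEll}, the bound~\eqref{EqnHess} applies to $U$, and so $\|w\|_2\le C$. For $\beta\in\R^U$, define
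\[
G(\beta)=\E\big[r(y,x^T\beta,\gamma\|x_T\|_2^2)\,x\big],\qquad F(\beta)=\ip w{G(\beta)+\Gh(\beta-\bs)},
\]
where $(x,y)$ is a fresh observation. Then
\begin{equation}\label{EqnSplit}
\ip u\zeta=F(\bt)+\ip w{\gh-G(\bt)}.
\end{equation}
Let $\delta=\sqrt{\gamma s}$. We have $\delta\ge\sqrt{s/n}$, and $\delta$ is small under~\eqref{EqnConds}.

\paragraph{The function $F$ under the Gaussian law:} Write $\Delta=\beta-\bs$. Lemma~\ref{LemResidual} and H\"older's inequality show that the Jacobian of $G$ differs from $-Q$ by at most $C\|\Delta\|_2+C\gamma s(1+\|\Delta\|_2)^4$ in spectral norm. With~\eqref{EqnHess}, this gives
\begin{equation}\label{EqnGrad}
\|\nabla F(\beta)\|_2\le C(\delta+\|\Delta\|_2)(1+\|\Delta\|_2)^4.
\end{equation}
Let $\pi_T$ be the law of $\beta=\bs_T+\sqrt\gamma\,Z_T$, with $Z$ standard Gaussian. Given $x$, the variable $x^T(\beta+\bs_{S\setminus T})$ has law $N(x^T\bs,\gamma\|x_T\|_2^2)$. Lemma~\ref{LemCond} therefore gives the exact identity
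\begin{equation}\label{EqnUnbiased}
\E_{\pi_T}F(\beta+\bs_{S\setminus T})=0.
\end{equation}
By~\eqref{EqnGrad}, it follows that $|\E_{\pi_T}F|\le C\delta\,d(T)\le C\delta b\sqrt\ell$.

Let $q=C_2nb^2\ell$, where $C_2$ is chosen below. By~\eqref{EqnEll}, we have $q\le C's$, so $\|\Delta\|_2$ has $L^{8q}(\pi_T)$-norm at most $C'\delta$. The Gaussian moment inequality~\eqref{EqnPisier} and the bound~\eqref{EqnGrad} show that $F-\E_{\pi_T}F$ has $L^q(\pi_T)$-norm at most $C'\delta\sqrt{\gamma q}$. Moreover,
\[
\delta\sqrt{\gamma q}=\gamma\sqrt{C_2sn}\cdot b\sqrt\ell\le CK\sqrt{\frac sn}\cdot b\sqrt\ell.
\]
The sample size condition makes $K\sqrt{s/n}$ as small as we wish. By Markov's inequality, the set
\[
\mathcal B=\big\{\beta:\ |F(\beta)|>\epsilon b\sqrt\ell/4\ \text{ or }\ \|\beta-\bs\|_2>1\big\}
\]
then satisfies $\pi_T(\mathcal B)\le2e^{-q}$.

\paragraph{Change of measure:} The model on $T$ is misspecified unless $T\supseteq S$. Let $\Prob_T$ be the law under which the third batch is generated with parameter $\bs_T$ in place of $\bs$. Under $\Prob_T$, Theorem~\ref{ThmSampler} applies to the sampler with $3s$ in place of $s$, by~\eqref{EqnPilot} and~\eqref{EqnEll}. (Its conclusion is trivial if $T$ is empty.) The Cauchy--Schwarz inequality gives
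\[
\Prob_T(\bt\in\mathcal B)\le\sqrt{2\pi_T(\mathcal B)}\le2e^{-q/2}.
\]
Put $\eta=x^T\bs_T$ and $h=x^T\bs_{S\setminus T}$. The likelihood ratio of one true observation has second moment under $\Prob_T$ equal to
\[
\E\exp\big(\psi(\eta+2h)-2\psi(\eta+h)+\psi(\eta)\big)\le\E e^{\kappa h^2}\le e^{Cd(T)^2},
\]
because $x$ is sub-Gaussian and $d(T)$ is small. A second application of Cauchy--Schwarz gives
\[
\Prob(\bt\in\mathcal B)\le2\exp\big(Cnd(T)^2-q/4\big)\le2e^{-nb^2\ell}=2p^{-C_0^2\ell},
\]
if we choose $C_2=4(C+1)$.

\paragraph{The fourth batch:} Condition on $\bt\notin\mathcal B$. By Lemma~\ref{LemResidual}, the residuals in $\gh$ are sub-Gaussian with a constant parameter. The last term in~\eqref{EqnSplit} is thus an average of $N\ge n$ centered i.i.d.\ sub-exponential variables. Since $\ell\log p\le n$, Bernstein's inequality shows that its absolute value is at most
\[
C\sqrt{\frac{\ell\log p}n}=\frac C{C_0}\,b\sqrt\ell\le\frac{\epsilon b\sqrt\ell}4,
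\]
except with probability $2p^{-7\ell}$. For large $C_0$, this proves~\eqref{EqnGoal}.

\section{Proof of Corollary~\ref{CorNormal}}\label{AppNormal}

With probability tending to one, $\bh$ equals the vector $\bs+\zeta_S$ obtained by running the last round from the fixed set $T=S$. We analyze this vector conditionally on the first two batches. Equation~\eqref{EqnSplit} holds with $w=(\Gh_{SS})^{-1}u$, and~\eqref{EqnHess} gives $\|w-(Q_{SS})^{-1}u\|_2\to0$.

By Theorem~\ref{ThmSampler}, the law of $\bt$ is within $1/n$ of $\pi_S$ in total variation. Under $\pi_S$, the function $F$ has mean zero by~\eqref{EqnUnbiased}. By~\eqref{EqnGrad} and~\eqref{EqnPisier}, its variance is at most
\[
C\gamma\delta^2=C\gamma^2s\precsim\frac{s\log^2n}{n^2}=o(1/N).
\]
Hence $\sqrt N\,F(\bt)\to0$ in probability.

Next, $\|\bt-\bs\|_2\to0$ in probability and $\gamma s\to0$. By Lemma~\ref{LemResidual}, given $\bt$, the term $\ip w{\gh-G(\bt)}$ differs from
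\[
\frac1N\sum_i\ip w{x_{i,S}}\big(y_i-\psi'(x_i^T\bs)\big)
\]
by a centered average with variance $o_P(1/N)$. The summands above have bounded third moments and variance $w^TQ_{SS}w=u^T(Q_{SS})^{-1}u+o(1)$, which is bounded away from zero. Lyapunov's central limit theorem completes the proof.

\section{Proof of Theorem~\ref{ThmLower}}\label{AppLower}

\subsection{Construction}

Let $\psi'(t)=1/(1+e^{-t})$, let $S=\{1,\dots,k\}$, and let $\bs_j=k^{-1/2}$ for $j\in S$. All covariates except $x_{k+1}$ are independent uniform signs. Put $\eta=x^T\bs$ and $x_{k+1}=h(\eta)$, where $h$ is chosen as follows.

The four odd functions $t$, $t\psi''(t)$, $\psi'''(t)$ and $t^2\psi'''(t)$ are analytic and have different orders of growth at infinity. They are therefore linearly independent on $[-1,1]$. By the central limit theorem, the Gram matrix of their restrictions to $[-1,1]$, under the law of $\eta$, converges to a positive definite matrix. For large $k$, some linear combination $h$ of these restrictions, extended by zero, thus satisfies $\|h\|_\infty\le C$, $\E h(\eta)^2=1$, and
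\[
\E[h(\eta)\eta]=\E[h(\eta)\eta\psi''(\eta)]=0,\qquad\E[h(\eta)\psi'''(\eta)]=\E[h(\eta)\eta^2\psi'''(\eta)]=a\ge c.
\]
Since $h$ is odd and bounded, $x$ is centered and sub-Gaussian with a constant parameter. Since $\E[x_S\mid\eta]=\eta\bs_S$, the first two equations give $\E[xx^T]=I$ and $Q_{S^cS}=0$. The other two give
\begin{equation}\label{EqnThird}
\E\big[h(\eta)\psi'''(\eta)\,x_Sx_S^T\big]=aI.
\end{equation}
Indeed, this matrix has diagonal entries $a$ and equal off-diagonal entries, and its quadratic form at $\bs_S$ equals $a$.

\subsection{The score at the oracle estimator}

All statements below hold with probability tending to one. Let $\eta_i=x_i^T\bs$ and $\varepsilon_i=y_i-\psi'(\eta_i)$. The design matrix satisfies $\op{X_{S\cup\{k+1\}}}^2\le Cn$. Given $X$, the quadratic form $\|\nabla\Loss_n(\bs)_S\|_2^2=\|X_S^T\varepsilon\|_2^2/n^2$ has mean $kn^{-2}\sum_i\psi''(\eta_i)\asymp k/n$ and variance $O(k/n^2)$. It is therefore of order $k/n$. By~\eqref{EqnRSC} and the condition $k\log p=o(n)$, the estimator $\bo$ exists and is unique, and $\Delta=\bo-\bs$ has norm $O(\sqrt{k/n})$. The gradient is Lipschitz on $\R^S$, which gives the matching lower bound. Hence
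\[
\|\Delta\|_2^2\asymp k/n.
\]

Let $H=\nabla^2\Loss_n(\bs)$ and $w=(H_{SS})^{-1}H_{S,k+1}$. We have $H_{SS}\succeq cI$, and $H_{S,k+1}$ has mean zero, so $\|w\|_2^2=O_P(k/n)$. Define
\[
u_i=x_{i,S}^Tw,\qquad\delta_i=x_i^T\Delta,\qquad R_i=\psi'(\eta_i+\delta_i)-\psi'(\eta_i)-\psi''(\eta_i)\delta_i.
\]
We have $\nabla\Loss_n(\bo)_S=0$, and the definition of $w$ gives $\sum_i(h(\eta_i)-u_i)\psi''(\eta_i)\delta_i=0$. Therefore
\begin{equation}\label{EqnScore}
\nabla\Loss_n(\bo)_{k+1}=-\frac1n\sum_i\big(h(\eta_i)-u_i\big)\varepsilon_i+\frac1n\sum_i\big(h(\eta_i)-u_i\big)R_i.
\end{equation}
The weights depend only on $X$, so the first sum is $O_P(n^{-1/2})=o_P(k/n)$.

For the second sum, let $t=(k/n)^{1/4}$ and $I=\{i:\max(|\delta_i|,|u_i|)>t\}$. Since $\sum_i(\delta_i^2+u_i^2)=O_P(k)$, we have $|I|=O_P(nt^2)$, and so $|I|\le nt$. By a union bound, every submatrix of $X_S$ with at most $nt$ rows has squared spectral norm at most $C(k+nt\log(e/t))=o(n)$. It follows that $\sum_{i\in I}(\delta_i^2+u_i^2)=o_P(k)$. We also have
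\[
|R_i|\le C\min(|\delta_i|,\delta_i^2)\qquad\text{and}\qquad\big|R_i-\tfrac12\psi'''(\eta_i)\delta_i^2\big|\le C\min(\delta_i^2,|\delta_i|^3).
\]
Treating $I$ and its complement separately, we obtain
\[
\sum_i\Big|\big(h(\eta_i)-u_i\big)R_i-\tfrac12h(\eta_i)\psi'''(\eta_i)\delta_i^2\Big|\le Ct\sum_i\delta_i^2+C\sum_{i\in I}(\delta_i^2+u_i^2)=o_P(k).
\]
By Bernstein's inequality on a net, the empirical version of~\eqref{EqnThird} is within $O_P(\sqrt{k/n})$ of $aI$ in spectral norm. Hence~\eqref{EqnScore} equals $\frac a2\|\Delta\|_2^2+o_P(k/n)$, which proves~\eqref{EqnBias}.

\subsection{Proof of parts (a) and (b)}

Since $\|\Delta\|_2\to0$, some $j\in S$ satisfies $0<\bo_j\le2/\sqrt k$. If $\bo$ were a zero-subgradient point, coordinate $j$ would give $\rho'(\bo_j)=0$, and hence $\lambda\le2\mu/\sqrt k$. Coordinate $k+1$ would give $\lambda\ge ck/n$. These bounds are incompatible when $n=o(k^{3/2})$, which proves part (a).

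For part (b), let $\beta'=\bo-\bo_je_j-ue_{k+1}$ with $u>0$. This vector is supported on the set $(S\setminus\{j\})\cup\{k+1\}$, of size $k$. The Hessian is bounded on $\R^{S\cup\{k+1\}}$, so
\[
\Loss_n(\beta')-\Loss_n(\bo)\le-\frac{ck}n\,u+C\Big(u^2+\frac4k\Big).
\]
Optimizing over $u$ gives the bound $-c(k/n)^2+C/k$, which is negative when $n=o(k^{3/2})$.

\section{Some useful auxiliary results}\label{AppAux}

\subsection{Bounds on the residual}

\begin{lemma}\label{LemResidual}
Let $D=|y-\psi'(\omega)|$ and $r=r(y,\omega,v)$. For all $v\ge0$,
\[
|r|\le C(1+D),\qquad\big|r-(y-\psi'(\omega))\big|\le Cv(1+D)^3,\qquad\big|\partial_\omega r+\psi''(\omega)\big|\le Cv(1+D)^4.
\]
Moreover, $D\le|y-\psi'(\eta)|+\kappa|\omega-\eta|$ for every $\eta$.
\end{lemma}

\begin{proof}
The density of $R_{y,\omega,v}$ with respect to $P_\omega$ is nonincreasing in $|y-y'|$. By Chebyshev's association inequality, the $j$th moment of $|y-y'|$ under $R_{y,\omega,v}$ is at most its value under $P_\omega$, which is at most $C(1+D)^j$ for $j\le4$. This gives the first bound.

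The measures $R_{y,\omega,v}$ form an exponential family in $(\omega,v)$, with statistics $y'$ and $-(y-y')^2/2$. Hence $-\partial_\omega r$ is the variance of $y'$. The derivatives in $v$ of the mean and variance of $y'$ are joint cumulants, bounded by constant multiples of the third and fourth moments of $|y-y'|$, respectively. Integrating from $v=0$ gives the other two bounds. The last claim follows from $\psi''\le\kappa$.
\end{proof}

\subsection{Results quoted from the literature}

\paragraph{Restricted strong convexity:} We use the following result of Negahban et al.~\cite{NegEtal12}; see also the proof of Corollary~2 in~\cite{LohWai15}. Suppose Assumption~\ref{AsGLM}(i)--(ii) holds and $n\ge C\log p$, and fix $\beta$ with $\|\beta\|_2\le2$. With probability at least $1-Ce^{-cn}$,
\[
\Loss_n(\beta+\Delta)-\Loss_n(\beta)-\ip{\nabla\Loss_n(\beta)}\Delta\ge c\|\Delta\|_2^2-C\frac{\log p}n\|\Delta\|_1^2\qquad\text{for all }\|\Delta\|_2\le1.
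\]
The left side does not involve the responses. Applying the bound to $\Delta/3$ and using convexity, we obtain constants $\alpha,\tau>0$ such that
\begin{equation}\label{EqnRSC}
\ip{\nabla\Loss_n(\beta+\Delta)-\nabla\Loss_n(\beta)}\Delta\ge\alpha\|\Delta\|_2^2-\tau\frac{\log p}n\|\Delta\|_1^2\qquad\text{for all }\|\Delta\|_2\le3.
\end{equation}
Letting $\Delta\to0$ along rays gives the same lower bound for $\Delta^T\nabla^2\Loss_n(\beta)\Delta$, for all $\Delta\in\R^p$.

\paragraph{Gaussian inequalities:} For a standard Gaussian vector $Z$, a smooth function $f$ and $q\ge2$, the Maurey--Pisier inequality~\cite{Pis86} gives
\begin{equation}\label{EqnPisier}
\big(\E|f(Z)-\E f(Z)|^q\big)^{1/q}\le C\sqrt q\,\big(\E\|\nabla f(Z)\|_2^q\big)^{1/q}.
\end{equation}
The log-Sobolev inequalities for the Gaussian and uniform laws, tensorization of entropy, and the facts used about the Ornstein--Uhlenbeck semigroup may be found in~\cite{BakEtal14}. For Bernstein's inequality, nets and spectral norms of sub-Gaussian matrices, see~\cite{Ver18}.

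\end{document}
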